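\documentclass[11pt,reqno]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}} \def\V{\mathbb{V}} \def\H{\mathbb{H}} \def\L{\mathbb{L}}
\def\Dom{\mathfrak{D}} \def\m{\mathfrak{m}} \def\d{\,\mathrm{d}}
\def\A{\mathcal{A}} \def\P{\mathcal{P}} \def\N{\mathcal{N}} \def\J{\mathcal{J}}
\def\DA{\mathrm{D}(\mathcal{A})}
\def\u{\boldsymbol{u}} \def\v{\boldsymbol{v}} \def\w{\boldsymbol{w}}
\def\z{\boldsymbol{z}} \def\f{\boldsymbol{f}} \def\h{\boldsymbol{h}}
\def\r{\boldsymbol{r}} \def\e{\boldsymbol{e}} \def\b{\boldsymbol{b}}
\def\U{\boldsymbol{U}} \def\K{\boldsymbol{K}} \def\q{\boldsymbol{q}}
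\def\bphi{\boldsymbol{\varphi}} \def\bpsi{\boldsymbol{\psi}}
\def\bzeta{\boldsymbol{\zeta}} \def\bom{\boldsymbol{\omega}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Av}{Av}

\title[Failure of the steady turnpike for 3D critical CBFEs]{Failure of the steady turnpike property in velocity tracking for three-dimensional critical convective Brinkman--Forchheimer equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we study velocity tracking over long horizons for the 3D critical convective Brinkman--Forchheimer equations on a bounded $\mathrm{C}^2$ domain with no-slip boundary condition. The target is independent of time and the control force acts on the whole domain. We ask whether steady forcing is optimal in the long run, and we show that it need not be. For every such domain and all positive values of the coefficients and of the control weight, we construct a large smooth target for which the steady problem has a unique, nondegenerate global minimizer, although arbitrarily small time-periodic perturbations of this minimizer have strictly smaller mean cost. The result includes the regime $2\beta\mu>1$ of the Forchheimer and Brinkman coefficients, where each steady force drives all solutions exponentially to one steady flow. In that regime, if the admissible set contains a suitable periodic force, every optimal control and optimal state for such a target oscillates during a fixed fraction of any sufficiently long horizon.
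\end{abstract}

\maketitle

\section{Introduction}

This article is concerned with the long-time behaviour of optimal controls for the 3D critical convective Brinkman--Forchheimer equations (CBFEs), a model for viscous incompressible flow in a porous medium (see \cite{HR}). On a bounded domain $\Dom\subset\R^3$ of class $\mathrm{C}^2$, the velocity $\m$ and the pressure $\pi$ obey
\begin{equation}\label{CBF}
\left\{
\begin{aligned}
\partial_t\m-\mu\Delta\m+(\m\cdot\nabla)\m+\alpha\m+\beta|\m|^2\m+\nabla\pi&=\f &&\text{in }\Dom\times(0,T),\\
\nabla\cdot\m&=0 &&\text{in }\Dom\times(0,T),\\
\m&=\boldsymbol{0} &&\text{on }\partial\Dom\times(0,T),\\
\m(0)&=\m_0 &&\text{in }\Dom,
\end{aligned}
\right.
\end{equation}
where $\mu,\alpha,\beta>0$ are the Brinkman, Darcy and Forchheimer coefficients. The force $\f$ is the control. Given a target $\m_d$ and a weight $\lambda>0$, the velocity tracking problem is
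\begin{equation}\label{OCP}
\min_{\f\in\mathcal{F}_{ad}}\J_T(\f),\qquad \J_T(\f)=\int_0^T\ell(\m(t),\f(t))\d t,\qquad \ell(\m,\f)=\frac12\|\m-\m_d\|_2^2+\frac\lambda2\|\f\|_2^2,
\end{equation}
where $\mathcal{F}_{ad}\subset\mathrm{L}^2(0,T;\L^2(\Dom))$. For simply connected domains and bounded closed convex $\mathcal{F}_{ad}$, Kinra and Cipriano \cite{KC} obtained optimal controls and first-order optimality conditions under the following assumption.

\begin{hypothesis}\label{Hyp}
The coefficients satisfy $2\beta\mu>1$.
\end{hypothesis}

The Lipschitz estimate on which \cite{KC} rests also shows that the dynamics is a strict contraction under Hypothesis \ref{Hyp} (see \eqref{contraction} below). A steady force, however large, produces exactly one steady flow, and this flow attracts all solutions exponentially. This suggests a question. \emph{If the target does not depend on time, is it optimal in the long run to apply a force which does not depend on time?}

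A positive answer would be a weak form of the \emph{turnpike property}, for which we refer to the surveys \cite{GZ,TZ}. This property was established for linear-quadratic problems in \cite{PZ13}. For semilinear heat equations \cite{PZ16,TZh,Pighin} and for the 2D Navier--Stokes equations \cite{Zamorano}, it is known under smallness conditions on the target or on the tracking error. Whether smallness can be removed was asked in \cite[Section 5]{TZh} for the cubic heat equation. The work closest to ours is that of Pighin \cite[Theorem 0.4]{Pighin}. He proved that, for monotone semilinear heat equations with a control acting on the whole domain, the optimal mean cost converges to the optimal steady cost for \emph{every} bounded target. He also showed in \cite{Pighin2} that steady semilinear control problems can have several global minimizers, in which case the candidate turnpike is ambiguous.

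We prove that the answer for \eqref{CBF} is negative. The failure occurs with an unconstrained control acting everywhere, with arbitrarily strong damping, and with a unique and nondegenerate steady optimum. To our knowledge, no such example was available for an incompressible flow model.

Let us discuss the difficulty. It is classical that periodic operation can improve on a given steady regime, and that the second variation can detect this \cite{BFG,Gilbert}. Here, however, we must improve on the \emph{global} minimum of the steady cost. This cost is a polynomial of degree six on an infinite-dimensional space, and its minimizers are not known for large targets. As the target varies, the global minimizer could jump to another branch before any oscillatory instability appears. Moreover, the cost contains no reference force, so the adjoint state is determined by the flow and cannot be prescribed separately.

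We therefore construct the flow first and the target afterwards. There are three ingredients.
\begin{enumerate}
\item In a small cube, the flow is a uniform stream $\Lambda\e_1$, which the pressure drives against a control force close to $-3\beta\Lambda^3\e_1$. For this value of the force, the cubic terms which remain after completing a square in the cost cancel (Proposition \ref{prop-transplant}).
\item We superpose a fine steady oscillation on the flow. It adds a large anisotropic potential to the cost of every perturbation (Lemma \ref{lem-ripple}). We use this potential to confine competitors to the cube and to make a row of thin rolls almost neutral there.
\item Rolls which stand still in the stream must pay for their convective derivative, while rolls which drift with it need not. The thresholds for steady and for periodic perturbations are therefore different (Proposition \ref{prop-model}).
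\end{enumerate}
Fast oscillations are a familiar way to generate effective terms in fluid control, see for example \cite{AS}. Travelling waves which beat steady profiles also occur in the variational theory of current fluctuations \cite{BD}. These works are analogies, and we use no result from them.

\subsection*{Main result}
We use the standard notation recalled in Section \ref{sec2}. In particular, $\mathcal{V}$ is the space of smooth compactly supported solenoidal fields, $\H$ is its closure in $\L^2(\Dom)$, $\A$ is the Stokes operator, and \eqref{CBF} takes the form $\m'+\N(\m)=\P\f$. From now on, $\m_d\in\L^2(\Dom)$ is independent of time. The best cost attainable by a steady flow and a steady force is
\[
j_s=\inf_{\u\in\DA}J(\u),\qquad J(\u)=\ell(\u,\N(\u)).
\]
A \emph{periodic flow} is a time-periodic $\m\in\mathrm{C}^1(\R;\DA)$. It is produced by the force $\m'+\N(\m)$, and its \emph{mean cost} is $\Av\ell(\m,\m'+\N(\m))$, where $\Av$ denotes the average over one period. Let $j_p$ be the infimum of the mean cost over all periodic flows. Then $j_p\le j_s$, and we set
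\[
\mathcal{T}=\{\m_d\in\L^2(\Dom): j_p<j_s\}.
\]
Our first theorem does not require Hypothesis \ref{Hyp}.

\begin{theorem}\label{thm1}
Let $\Dom\subset\R^3$ be a bounded $\mathrm{C}^2$ domain and let $\mu,\alpha,\beta,\lambda>0$. Given $\u_*\in\H$, an open ball $\mathcal{O}\subset\Dom$ and $\varepsilon>0$, there exists a target $\m_d\in\mathcal{V}$ with the following properties.
\begin{enumerate}
\item[(i)] $J$ has a unique global minimizer $\m_s\in\DA$. The form $J''(\m_s)$ is coercive on $\DA$, and $\|\m_s-\u_*\|_2<\varepsilon$.
\item[(ii)] There is a smooth solenoidal field $\bphi$, supported in $\mathcal{O}$ and time-periodic with period less than $\varepsilon$, such that for every $s\in(0,1]$ the periodic flow $\m_s+s\bphi$ has mean cost at most $j_s-s^2/\varepsilon$.
\end{enumerate}
Moreover, $\mathcal{T}$ is a nonempty open subset of $\L^2(\Dom)$.
\end{theorem}

The second theorem concerns the solutions of \eqref{OCP} themselves. For a bounded interval $I$ and $\v\in\mathrm{L}^2(I;\L^2(\Dom))$, put
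\[
\osc_I\v=\min_{\b\in\L^2(\Dom)}\frac1{|I|}\int_I\|\v(t)-\b\|_2^2\d t.
\]

\begin{theorem}\label{thm2}
Let Hypothesis \ref{Hyp} hold and let $\m_d\in\mathcal{T}$. Then there exist a periodic force $\f_p\in\mathrm{C}(\R;\H)$ and constants $\delta,\tau>0$ with the following property. For every $\m_0\in\H$ there is $T_0$ such that, if $T\ge T_0$ and $\f_p|_{(0,T)}\in\mathcal{F}_{ad}$, then every optimal pair $(\widetilde\m,\widetilde\f)$ of \eqref{OCP} satisfies
\[
\frac1T\J_T(\widetilde\f)\le j_s-\delta,
\]
and at least $\delta T/\tau$ of the intervals $I=((k-1)\tau,k\tau)\subset(0,T)$, $k\in\mathbb{N}$, satisfy both
\[
\osc_I\widetilde\m\ge\delta\qquad\text{and}\qquad\osc_I\widetilde\f\ge\delta.
\]
\end{theorem}

For example, $\mathcal{F}_{ad}$ may be the bounded closed convex set $\{\f:\|\f(t)\|_2\le R\text{ a.e.}\}$ for any large $R$, or the whole space. Theorem \ref{thm2} excludes a turnpike at any steady state, optimal or not. It also excludes long stays at several steady states separated by rare transitions.

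\begin{remark}
Convection is responsible for the phenomenon. The other terms of $\N$ form a gradient, so the mean cost of a periodic flow equals
\[
\Av\Big[J(\m)+\frac\lambda2\|\m'\|_2^2+\lambda\big(\m',(\m\cdot\nabla)\m\big)\Big].
\]
If convection is removed from \eqref{CBF}, the last term disappears and $j_p=j_s$ for every target. This is the argument of \cite[Lemma 2.1]{Pighin}.
\end{remark}

\begin{remark}
Our targets are large and come from a multiscale construction. We give no lower bound for the relative gain $(j_s-j_p)/j_s$, and we do not claim that optimal controls become periodic. The proof uses $\beta>0$ and does not cover the Navier--Stokes equations.
\end{remark}

\subsection*{Organization of the paper}
Section \ref{sec2} fixes the notation. Section \ref{sec3} treats the state equation and introduces an excess functional which does not involve the target. In Section \ref{sec4}, we separate steady from periodic perturbations in an intermediate problem on a cube. Section \ref{sec5} shows how to realize this problem by a steady flow in $\Dom$. The two theorems are proved in Section \ref{sec6}.

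\section{Mathematical Formulation}\label{sec2}

\subsection{Functional setting}
For an open set $\Omega\subset\R^3$, let $\mathcal{V}(\Omega)=\{\v\in\mathrm{C}_0^\infty(\Omega;\R^3):\nabla\cdot\v=0\}$, and write $\mathcal{V}=\mathcal{V}(\Dom)$. The closures of $\mathcal{V}$ in $\L^2(\Dom)$ and $\H^1(\Dom)$ are $\H$ and $\V$. We write $(\cdot,\cdot)$ for the $\L^2$ pairing, $\|\cdot\|_q$ for the $\L^q$ norm, and $\|\v\|_\V=\|\nabla\v\|_2$. The canonical basis of $\R^3$ is $\e_1,\e_2,\e_3$, and $v_i=\v\cdot\e_i$.

\subsection{Linear operator}
The Helmholtz projection $\P$ is bounded on $\L^q(\Dom)$ for $1<q<\infty$ \cite[Theorem III.1.2]{Galdi}. The Stokes operator is $\A=-\P\Delta$, with $\DA=\V\cap\H^2(\Dom)$. If $\w\in\V$ is a weak solution of $\A\w=\P\h$, then \cite[Theorem IV.6.1]{Galdi}
\begin{equation}\label{stokes}
\|\w\|_{\mathrm{W}^{2,q}}\le C\|\h\|_q,\qquad \tfrac43\le q\le2.
\end{equation}
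We equip $\DA$ with the norm $\|\A\w\|_2$, which is equivalent to the $\H^2$ norm. Recall that $\mathrm{H}^2(\Dom)$ is an algebra, that it acts on $\mathrm{H}^1(\Dom)$ by multiplication, and that it embeds compactly in $\mathrm{H}^1(\Dom)\cap\mathrm{L}^\infty(\Dom)$.

\subsection{Nonlinear operator}
We define
\[
\N(\u)=\mu\A\u+\alpha\u+\P\big[(\u\cdot\nabla)\u+\beta|\u|^2\u\big].
\]
This is a continuous polynomial map from $\DA$ to $\H$, and from $\V$ to $\V'$. We shall use the standard inequalities
\begin{gather}
\big\||\w||\nabla\w|\big\|_2\le C\|\w\|_\V^{3/2}\|\A\w\|_2^{1/2},\label{conv}\\
(|\u|^2\u-|\v|^2\v)\cdot(\u-\v)\ge\tfrac12(|\u|^2+|\v|^2)|\u-\v|^2\ge\tfrac14|\u-\v|^4.\label{mono}
\end{gather}

\section{State equation}\label{sec3}

\subsection{Weak solutions and steady states}
Under Hypothesis \ref{Hyp}, for $\m_0\in\H$ and $\f\in\mathrm{L}^2(0,T;\L^2(\Dom))$, the equation $\m'+\N(\m)=\P\f$ has a unique weak solution
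\[
\m\in\mathrm{C}([0,T];\H)\cap\mathrm{L}^2(0,T;\V)\cap\mathrm{L}^4(0,T;\L^4(\Dom))
\]
with $\m(0)=\m_0$, and it satisfies the energy equality (see \cite{GM} and \cite[Theorem 3.1]{KC}). As in \cite[Proposition 3.2]{KC}, the equation for the difference $\v=\m_1-\m_2$ of two solutions may be tested with $\v$. We have $|((\v\cdot\nabla)\m_2,\v)|\le\mu\|\v\|_\V^2+\frac1{4\mu}\||\m_2|\v\|_2^2$, so \eqref{mono} and Hypothesis \ref{Hyp} give
\begin{equation}\label{contraction}
\frac{\mathrm{d}}{\mathrm{d}t}\|\m_1-\m_2\|_2^2+\alpha\|\m_1-\m_2\|_2^2\le\frac1\alpha\|\f_1-\f_2\|_2^2.
\end{equation}
Hypothesis \ref{Hyp} will not be used again before Subsection \ref{sub-thm2}.

For every $\f\in\L^2(\Dom)$, the Galerkin method gives a solution $\u\in\V$ of $\N(\u)=\P\f$. Every such solution belongs to $\DA$, by \eqref{stokes} with $q=\frac32$ and then $q=2$. Since $\|\P\f\|_2\le\|\f\|_2$, we obtain
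\begin{equation}\label{steadypair}
\ell(\u,\f)\ge J(\u)\ge j_s\qquad\text{whenever }\u\in\V,\ \f\in\L^2(\Dom),\ \N(\u)=\P\f.
\end{equation}

\subsection{The excess functional}
For $\u,\w\in\DA$, set
\begin{align*}
R_{\u}(\w)&=(\w\cdot\nabla)\w+\beta\big[|\w|^2\u+2(\u\cdot\w)\w+|\w|^2\w\big],\\
G_{\u}(\w)&=(\u\cdot\nabla)\w+(\w\cdot\nabla)\u+\alpha\w+\beta\big[|\u|^2\w+2(\u\cdot\w)\u\big]+R_{\u}(\w),\\
g_{\u}(\w)&=\N(\u+\w)-\N(\u)=\mu\A\w+\P G_{\u}(\w)=\N'(\u)\w+\P R_{\u}(\w).
\end{align*}
For $\z\in\H$, which plays the role of $\w'$, we define the \emph{excess}
\[
E_{\u}(\w,\z)=\frac1{2\lambda}\|\w\|_2^2+\frac12\|\z+g_{\u}(\w)\|_2^2+\big(\N(\u),R_{\u}(\w)\big),\qquad E_{\u}(\w)=E_{\u}(\w,\boldsymbol{0}).
\]
It does not depend on the target. Expanding the squares in $\ell$ gives
\begin{equation}\label{expansion}
\ell\big(\u+\w,\z+\N(\u+\w)\big)=J(\u)+J'(\u)\w+\lambda(\N(\u),\z)+\lambda E_{\u}(\w,\z).
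\end{equation}
Our aim is to find $\u$ such that $E_{\u}(\w)>0$ for all $\w\ne\boldsymbol{0}$, while $\Av E_{\u}(\bphi,\bphi')<0$ for some periodic $\bphi$. The next lemma controls large $\w$.

\begin{lemma}\label{lem-apriori}
Let $\u\in\mathcal{V}$, $\w\in\DA$ and $g=\|g_{\u}(\w)\|_2$. Then
\begin{align}
\|\w\|_\V^2+\|\w\|_4^4&\le C(1+g)^{4/3},\label{ap1}\\
\|\A\w\|_2\le C\big(g+\|\w\|_\V+\|\w\|_\V^3\big)&\le C(1+g)^2,\label{ap2}\\
\|R_{\u}(\w)\|_{4/3}+\|\nabla R_{\u}(\w)\|_1&\le C(1+g)^{4/3},\label{ap3}
\end{align}
where the constants depend on $\u$ only through an upper bound for $\|\u\|_{\mathrm{W}^{1,\infty}}$.
\end{lemma}

\begin{proof}
By \eqref{mono},
\[
\mu\|\w\|_\V^2+\tfrac\beta4\|\w\|_4^4\le(g_{\u}(\w),\w)+C\|\w\|_2^2\le Cg\|\w\|_4+C\|\w\|_4^2,
\]
which gives \eqref{ap1}. Next, we have pointwise
\[
|G_{\u}(\w)|+|R_{\u}(\w)|\le C\big(|\w|+|\nabla\w|+|\w||\nabla\w|+|\w|^3\big).
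\]
Hence \eqref{conv} and $\V\subset\L^6(\Dom)$ yield
\[
\mu\|\A\w\|_2\le g+C\big(\|\w\|_\V+\|\w\|_\V^{3/2}\|\A\w\|_2^{1/2}+\|\w\|_\V^3\big),
\]
and \eqref{ap2} follows from Young's inequality and \eqref{ap1}. The same pointwise bound and \eqref{ap1} give
\[
\|G_{\u}(\w)\|_{4/3}+\|R_{\u}(\w)\|_{4/3}\le C\big(\|\w\|_\V+\|\w\|_4\|\w\|_\V+\|\w\|_4^3\big)\le C(1+g).
\]
Thus $\|\nabla^2\w\|_{4/3}\le C(1+g)$ by \eqref{stokes}. Finally,
\[
|\nabla R_{\u}(\w)|\le C\big(1+|\nabla\w|^2+|\w|^4+|\w||\nabla^2\w|\big),
\]
and $\|\w\|_4\|\nabla^2\w\|_{4/3}\le C(1+g)^{4/3}$. This proves \eqref{ap3}.
\end{proof}

\section{Intermediate problem on a cube}\label{sec4}

Throughout the rest of the paper, $\sigma=(\beta\mu)^{-1/2}$ and $\gamma=(2\beta\mu)^{-1}$.

\subsection{Standing and drifting rolls}
For $L>0$, let $Q_L=(0,\pi L)^3$, and let $X_L$ be the space of solenoidal fields in $\H^2(\R^3)$ which vanish outside $Q_L$. We call $(\Omega,a,d)$ \emph{admissible} if $0\le a\le1/L$, $d\ge\frac12$, and $\Omega$ is a bounded $\mathrm{C}^2$ domain containing all points within distance $2$ of $Q_L$. Let $\Pi$ be the Helmholtz projection of $\Omega$. For $\v,\bzeta\in X_L$ and a parameter $\vartheta$, define
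\begin{align*}
S(\v)&=\sigma(\v\cdot\nabla)\v+|\v|^2\e_1+2v_1\v+|\v|^2\v,\\
\Gamma(\v)&=-\Delta\v+\sigma\partial_1\v+a\v+2v_1\e_1+S(\v),\\
\mathcal{E}(\v,\bzeta)&=\frac12\|\bzeta+\Pi\Gamma(\v)\|_2^2+\|\nabla\v\|_2^2+\|\v\|_4^4+\frac14\|v_1\|_2^2-\frac\vartheta L\|v_2\|_2^2+d\|v_3\|_2^2,
\end{align*}
where the norms are taken over $\Omega$.

\begin{proposition}\label{prop-model}
There exist $\vartheta\in(1,2)$, $L\ge32$, $\theta>0$ and a smooth time-periodic field $\bpsi$ with values in $\mathcal{V}(Q_L)$, all depending only on $\sigma$, such that for every admissible $(\Omega,a,d)$,
\begin{align}
\mathcal{E}(\v,\boldsymbol{0})&\ge\theta\big(\|\nabla\v\|_2^2+\|\v\|_4^4\big)&&\text{for all }\v\in X_L,\label{model1}\\
\Av\mathcal{E}(s\bpsi,s\bpsi')&\le-\theta s^2&&\text{for all }s\in(0,1].\label{model2}
\end{align}
\end{proposition}

\begin{proof}
\textit{Step 1: The cost of standing still.}
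Fix an even function $0\le\omega\in\mathrm{C}_0^\infty(\{|y|<1\})$ with $\int\omega=1$. Its multiplier $\widehat\omega(\xi)=\int\omega(y)\cos(\xi\cdot y)\d y$ satisfies $|\widehat\omega|\le1$, and $\widehat\omega(\xi)\ge\frac12$ for $|\xi|\le1$. For $\v\in X_L$, the field $\q=\omega*\partial_1\v$ belongs to $\mathcal{V}(\Omega)$, and
\[
\|\q\|_2\le\|\partial_1\v\|_2,\qquad\|\nabla\q\|_2\le C\|\partial_1\v\|_2,\qquad\|\q\|_4\le C\|\v\|_4.
\]
The scalar operator $\omega*\partial_1$ is skew-adjoint and commutes with $\Delta$, so $(-\Delta\v+a\v+2v_1\e_1,\q)=0$. Since $((\v\cdot\nabla)\v,\q)=-((\v\cdot\nabla)\q,\v)$, we get
\[
(\Gamma(\v),\q)\ge\sigma(\partial_1\v,\omega*\partial_1\v)-C_0\|\v\|_4^2\|\partial_1\v\|_2-C_0\|\v\|_4^4,
\]
where $C_0$ depends only on $\sigma$. Fix $\eta>0$ such that
\[
\eta C_0\le\tfrac14,\qquad\eta\big(C_0^2+\tfrac12\big)\le\tfrac\sigma4,\qquad\eta\sigma\le\tfrac25.
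\]
We combine the last estimate with
\[
\tfrac12\|\Pi\Gamma(\v)\|_2^2\ge\eta(\Gamma(\v),\q)-\tfrac{\eta^2}2\|\q\|_2^2,\qquad
\eta C_0\|\v\|_4^2\|\partial_1\v\|_2\le\tfrac14\|\v\|_4^4+\eta^2C_0^2\|\partial_1\v\|_2^2.
\]
With $\widehat\v$ denoting the unitary Fourier transform, this gives
\begin{equation}\label{symbol}
\frac12\|\Pi\Gamma(\v)\|_2^2+\|\nabla\v\|_2^2+\frac12\|\v\|_4^4\ge\int_{\R^3}\Sigma|\widehat\v|^2\d\xi,\qquad
\Sigma(\xi)=|\xi|^2+\eta\sigma\Big(\widehat\omega(\xi)-\frac14\Big)\xi_1^2.
\end{equation}
Put $p=1+\eta\sigma/4\in(1,2)$ and $\vartheta=p^{1/4}$. These numbers do not depend on $L$. We have $\Sigma\ge\frac12|\xi|^2$ everywhere, and $\Sigma\ge p\xi_1^2+\xi_3^2$ for $|\xi|\le1$. Therefore
\[
\Sigma(\xi)\ge\min\{Y,\tfrac12\},\qquad Y=p\xi_1^2+\xi_3^2.
\]

\textit{Step 2: Proof of \eqref{model1}.}
Let $L\ge32$, and let $\widetilde\v(\xi_1,y_2,\xi_3)$ be the Fourier transform of $\v$ in $(y_1,y_3)$. For almost every $(\xi_1,\xi_3)$, we have $\widetilde v_2\in\mathrm{H}_0^1(0,\pi L)$ and $\partial_2\widetilde v_2=-i(\xi_1\widetilde v_1+\xi_3\widetilde v_3)$. With norms in $\mathrm{L}^2(0,\pi L)$, the Poincar\'e and Cauchy--Schwarz inequalities give
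\[
L^{-2}\|\widetilde v_2\|^2\le(4\xi_1^2+2\xi_3^2)\Big(\frac14\|\widetilde v_1\|^2+\frac12\|\widetilde v_3\|^2\Big)\le\frac{4Y}p\Big(\frac14\|\widetilde v_1\|^2+\frac12\|\widetilde v_3\|^2\Big).
\]
Since $\min\{Y,\frac12\}+p/(4L^2Y)\ge\sqrt p/L$ for all $Y>0$, it follows that
\[
\mathcal{Q}(\v):=\int_{\R^3}\Sigma|\widehat\v|^2\d\xi+\frac14\|v_1\|_2^2+\frac12\|v_3\|_2^2\ge\frac{\vartheta^2}L\|v_2\|_2^2.
\]
By \eqref{symbol}, $\mathcal{E}(\v,\boldsymbol{0})\ge(1-\vartheta^{-1})\mathcal{Q}(\v)+\frac12\|\v\|_4^4$. As $\mathcal{Q}(\v)\ge\frac12\|\nabla\v\|_2^2$, inequality \eqref{model1} holds for every $L\ge32$ and every $\theta\le\frac12(1-\vartheta^{-1})$.

\textit{Step 3: Proof of \eqref{model2}.}
The first Dirichlet eigenvalue of $(0,\pi)$ is $1<\vartheta$. Hence there is $\phi\in\mathrm{C}_0^\infty((0,\pi)^3)$ with $\|\phi\|_2=1$ and $\|\partial_2\phi\|_2^2\le\vartheta$. Put
\[
k=(2L)^{-1/2},\qquad\Theta=k(y_1-\sigma t),\qquad\Psi=k^{-1}\phi(y/L)\sin\Theta,\qquad\v=(-\partial_2\Psi,\partial_1\Psi,0).
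\]
Below, $\phi$ and its derivatives are evaluated at $y/L$. The $O$-terms are pointwise bounds, uniform in $L$, for functions supported in $Q_L$. Since $1/L=2k^2$,
\[
v_1=-2k(\partial_2\phi)\sin\Theta,\qquad v_2=\phi\cos\Theta+2k(\partial_1\phi)\sin\Theta,\qquad|\nabla\v|^2=k^2\phi^2\sin^2\Theta+O(k^3).
\]
Because $(\partial_t+\sigma\partial_1)\Theta=0$, the field $\v'+\sigma\partial_1\v$ is $O(k^2)$. So are $\Delta\v$ and $a\v$. Furthermore,
\[
v_1\e_1=\nabla\big(2(\partial_2\phi)\cos\Theta\big)+O(k^2),
\]
and $\Pi$ annihilates gradients. Thus
\[
\big\|\v'+\Pi(-\Delta\v+\sigma\partial_1\v+a\v+2v_1\e_1)\big\|_2^2\le CL^3k^4.
\]
The coefficient of $s^2$ in the polynomial $\Av\mathcal{E}(s\v,s\v')$ is therefore at most
\[
\frac{L^3k^2}2\big(1+\|\partial_2\phi\|_2^2-2\vartheta+Ck\big)\le\frac{L^3k^2}2(1-\vartheta+Ck).
\]
Fix $L\ge32$ so large that this number is negative. The polynomial has no terms of degree less than two. Its other coefficients are bounded uniformly in $(\Omega,a,d)$, because $\|\Pi\|\le1$ and $v_3=0$. Hence \eqref{model2} holds for a small multiple $\bpsi$ of $\v$, after decreasing $\theta$.
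\end{proof}

\subsection{A stream which runs against the force}
Let $\P_0$ be the Helmholtz projection of $\R^3$. For $\h\in\mathrm{C}_0^\infty(\R^3;\R^3)$, it is given by $\P_0\h=\h+\nabla\,\mathrm{div}(\mathcal{G}*\h)$, where $\mathcal{G}(y)=(4\pi|y|)^{-1}$.

\begin{lemma}\label{lem-stream}
For every $\delta_0>0$, there exists $\U\in\mathcal{V}(\R^3)$ such that $\U=\e_1$ near $\overline{Q_L}$ and
\[
\big|\P_0\big[\sigma(\U\cdot\nabla)\U+|\U|^2\U\big]+3\e_1\big|\le\delta_0\quad\text{on }Q_L.
\]
\end{lemma}

\begin{proof}
For $\b\in\mathcal{V}(\R^3)$, let $Z(\b)=\P_0(|\b|^2\b)(0)\in\R^3$. If $\b$ vanishes near the origin, then
\[
Z(\b)\cdot\e_1=\int\K\cdot|\b|^2\b\d y,\qquad\K=\nabla\partial_1\mathcal{G}.
\]
On $\R^3\setminus\{0\}$, the field $\K$ has no zeros and equals $\curl\curl(\mathcal{G}\e_1)$. Take a nonzero $\b_1\in\mathcal{V}(\R^3\setminus\{0\})$. Cutting off the potential $\curl(\mathcal{G}\e_1)$, we find $\b_0\in\mathcal{V}(\R^3\setminus\{0\})$ which equals $\K$ on the support of $\b_1$. The coefficient of $t^2$ in $Z(\b_0+t\b_1)\cdot\e_1$ is
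\[
\int\big(|\K|^2|\b_1|^2+2(\K\cdot\b_1)^2\big)\d y>0.
\]
So $Z(\b)\ne0$ for some $\b\in\mathcal{V}(\R^3\setminus\{0\})$.

The map $Z$ is homogeneous of degree three, equivariant under rotations, invariant under the dilations $\b\mapsto\b(\cdot/\varrho)$, and additive on fields with disjoint supports. It therefore takes every value in $\R^3$ on the fields supported outside any given ball. Start from any field in $\mathcal{V}(\R^3)$ which equals $\e_1$ near $0$, and add a suitable field with disjoint support. We obtain $\U_0\in\mathcal{V}(\R^3)$ with $\U_0=\e_1$ near $0$ and $Z(\U_0)=-3\e_1$. For $\U=\U_0(\cdot/\varrho)$,
\[
\P_0\big[\sigma(\U\cdot\nabla)\U+|\U|^2\U\big](y)=\P_0\big[\sigma\varrho^{-1}(\U_0\cdot\nabla)\U_0+|\U_0|^2\U_0\big](y/\varrho).
\]
This tends to $-3\e_1$ uniformly on $Q_L$ as $\varrho\to\infty$, so any large $\varrho$ will do.
\end{proof}

\subsection{Placing the cube in the domain}
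We introduce the cone of positive definite matrices
\begin{equation}\label{cone}
\mathcal{K}=\big\{A_1\diag(3,1,1+\gamma)+A_2\diag(1,1+\gamma,3):A_1,A_2>0\big\}.
\end{equation}
These are the potentials which will be produced by oscillations in Section \ref{sec5}.

\begin{proposition}\label{prop-transplant}
Let $\u_*$, $\mathcal{O}$ and $\varepsilon$ be as in Theorem \ref{thm1}. There exist $\u\in\mathcal{V}$ with $\|\u-\u_*\|_2<\varepsilon$, an open cube $Q$ with $\overline Q\subset\mathcal{O}$, a matrix $M\in\mathcal{K}$, a constant $\theta_1>0$, and a smooth field $\bphi$ with values in $\mathcal{V}(Q)$ and time period less than $\varepsilon$, such that
\begin{align}
E_{\u}(\w)+(M\w,\w)&\ge\theta_1\|\w\|_\V^2&&\text{for all }\w\in\DA\text{ vanishing outside }Q,\label{tr1}\\
\Av\big[E_{\u}(s\bphi,s\bphi')+s^2(M\bphi,\bphi)\big]&\le-\frac{3s^2}{\lambda\varepsilon}&&\text{for all }s\in(0,1].\label{tr2}
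\end{align}
\end{proposition}

\begin{proof}
Let $\vartheta,L,\theta,\bpsi$ be given by Proposition \ref{prop-model}.

\textit{Step 1: The matrix.}
Put $\kappa=\vartheta/L\le\frac1{16}$, and take in \eqref{cone}
\[
A_2=\frac{\frac34-3\kappa}{2+3\gamma}\in\Big(0,\frac38\Big),\qquad A_1=\frac94-\frac{A_2}3\ge4A_2.
\]
The resulting matrix is
\[
M_0=\diag\big(\tfrac{27}4,\ \tfrac52-\kappa,\ \tfrac52+d\big),\qquad d+\kappa=\gamma A_1+(2-\gamma)A_2\ge(2+3\gamma)A_2=\tfrac34-3\kappa.
\]
In particular, $d\ge\frac12$.

\textit{Step 2: The flow.}
Let $x_0$ be the centre of $\mathcal{O}$. Choose $\u_1\in\mathcal{V}$ which vanishes near $x_0$ and satisfies $\|\u_1-\u_*\|_2<\varepsilon/2$. To obtain it, approximate $\u_*$ by an element of $\mathcal{V}$, take a local vector potential of this element vanishing at $x_0$, and subtract the curl of its cut-off to a small ball around $x_0$. The correction stays uniformly bounded as the ball shrinks, so it is small in $\L^2$.

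Let $\U$ be given by Lemma \ref{lem-stream}, with $\delta_0$ to be chosen. For small $h>0$, put
\[
y=\frac{x-x_0}h,\qquad\Omega=\frac{\Dom-x_0}h,\qquad Q=x_0+hQ_L,\qquad\Lambda=\frac{\sqrt{\mu/\beta}}h,\qquad c=\frac\mu{h^2},\qquad a=\frac\alpha c.
\]
Then $\beta\Lambda^2=c$ and $\Lambda/h=c\sigma$, and $(\Omega,a,d)$ is admissible. Define
\[
\u(x)=\u_1(x)+\Lambda\U(y),\qquad M=c^2M_0,\qquad\bphi(t,x)=\Lambda\bpsi(ct,y).
\]
We have $\|\u-\u_1\|_2=O(h^{1/2})$, and the period of $\bphi$ is $O(h^2)$. For small $h$, the two parts of $\u$ have disjoint supports, so
\[
\N(\u)=\N(\u_1)+c\Lambda\big[-\Delta\U+a\U+\Pi\h\big](y),\qquad\h=\sigma(\U\cdot\nabla)\U+|\U|^2\U.
\]
Near $x_0$, the field $\N(\u_1)$ is the gradient of a harmonic function, hence bounded. The field $\Pi\h$, extended by zero, is the orthogonal projection of $\h$ onto the closure of $\mathcal{V}(\Omega)$ in $\L^2(\R^3)$. Each element of $\mathcal{V}(\R^3)$ belongs to $\mathcal{V}(\Omega)$ for small $h$, so $\Pi\h\to\P_0\h$ in $\L^2(\R^3)$ as $h\to0$. The difference is harmonic in $\Omega$, so the convergence is uniform on $Q_L$. Consequently, for small $h$,
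\[
\u=\Lambda\e_1\quad\text{and}\quad\N(\u)=c\Lambda\big(-3\e_1+\boldsymbol{\rho}(y)\big)\quad\text{on }Q,\qquad|\boldsymbol{\rho}|\le2\delta_0.
\]

\textit{Step 3: Cancellation of the cubic terms.}
Let $\w=\Lambda\v(y)$ and $\z=c\Lambda\bzeta(y)$, with $\v,\bzeta\in X_L$. Every $\w\in\DA$ which vanishes outside $Q$ has this form. Then
\[
g_{\u}(\w)=c\Lambda\big(\v+\Pi\Gamma(\v)\big),\qquad R_{\u}(\w)=c\Lambda S(\v).
\]
In the variable $y$, we compute
\begin{align*}
\tfrac12\|\bzeta+\v+\Pi\Gamma(\v)\|_2^2&=\tfrac12\|\bzeta+\Pi\Gamma(\v)\|_2^2+(\bzeta,\v)+\|\nabla\v\|_2^2+\|\v\|_4^4\\
&\quad+\big(a+\tfrac12\big)\|\v\|_2^2+2\|v_1\|_2^2+3\int v_1|\v|^2\d y,\\
(-3\e_1,S(\v))&=-3\|\v\|_2^2-6\|v_1\|_2^2-3\int v_1|\v|^2\d y.
\end{align*}
The two cubic integrals cancel. By the choice of $M_0$,
\[
\frac{E_{\u}(\w,\z)+(M\w,\w)}{c^2\Lambda^2h^3}=\mathcal{E}(\v,\bzeta)+(\bzeta,\v)+\Big(a+\frac1{2\lambda c^2}\Big)\|\v\|_2^2+(\boldsymbol{\rho},S(\v)).
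\]
By the Poincar\'e inequality on $Q_L$, the last two terms are bounded in absolute value by
\[
C(h^2+\delta_0)\big(\|\nabla\v\|_2^2+\|\v\|_4^4\big),
\]
where $C$ is independent of $h$ and $\delta_0$. Also, $\Av(\bpsi',\bpsi)=0$. We fix $\delta_0$ small and then take $h$ small. Inequality \eqref{model1} gives \eqref{tr1}. By \eqref{model2}, the left-hand side of \eqref{tr2} is at most $-\frac\theta2c^2\Lambda^2h^3s^2$. Since $c^2\Lambda^2h^3=\mu^3/(\beta h^3)\to\infty$ as $h\to0$, \eqref{tr2} follows.
\end{proof}

\section{Realization of the intermediate problem}\label{sec5}

We have to remove from Proposition \ref{prop-transplant} the restriction on the support of $\w$ and the artificial potential $M$.

\subsection{Confinement}
We first replace the support restriction by a large potential.

\begin{lemma}\label{lem-confine}
Let $\u,Q,M,\theta_1$ be as in Proposition \ref{prop-transplant}. There exists $\chi\in\mathrm{C}_0^\infty(\Dom)$, with $\chi=1$ on $Q$, such that for every $K>0$ there is $\theta_K>0$ with
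\[
E_{\u}(\w)+(\chi^2M\w,\w)\ge\theta_K\|\A\w\|_2^2\qquad\text{for all }\w\in\DA\text{ with }\|\A\w\|_2\le K.
\]
\end{lemma}

\begin{proof}
Since $\N(\u)\in\L^4(\Dom)$, we have
\begin{equation}\label{lower}
|(\N(\u),R_{\u}(\w))|\le C\|R_{\u}(\w)\|_{4/3}\le C\big(\|\w\|_\V^2+\|\w\|_\V^3\big).
\end{equation}
Choose $\chi_k\in\mathrm{C}_0^\infty(\Dom)$ with $\chi_k=1$ on $Q$ and $\chi_k\to\infty$ pointwise on $\Dom\setminus\overline Q$. We claim that, for some $k$,
\begin{equation}\label{Vcoercive}
E_{\u}(\w)+(\chi_k^2M\w,\w)\ge\frac{\theta_1}2\|\w\|_\V^2\qquad\text{for all }\w\in\DA.
\end{equation}

Suppose that, for each $k$, some $\w_k$ violates \eqref{Vcoercive}. Put $g_k=\|g_{\u}(\w_k)\|_2$ and $s_k=\|\w_k\|_\V>0$. By \eqref{ap1}, \eqref{ap3} and \eqref{lower}, we have $g_k^2\le C(1+g_k)^{4/3}$. So $g_k$ and $s_k$ are bounded. Using \eqref{lower} again,
\[
\tfrac12g_k^2+(\chi_k^2M\w_k,\w_k)\le Cs_k^2.
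\]
By \eqref{ap2}, the fields $\v_k=\w_k/s_k$ are bounded in $\DA$. Along a subsequence, $s_k\to s\ge0$ and $\v_k\to\v$ weakly in $\DA$ and strongly in $\V\cap\L^\infty(\Dom)$. Thus $\|\v\|_\V=1$. Since $M$ is positive definite, Fatou's lemma shows that $\v$ vanishes outside $Q$.

The function $e(s,\v)=s^{-2}E_{\u}(s\v)$ is a polynomial in $s$, and we use this to define it at $s=0$. The fields $s_k^{-1}G_{\u}(s_k\v_k)$ and $s_k^{-2}R_{\u}(s_k\v_k)$ converge strongly in $\L^2(\Dom)$, and $\A\v_k$ converges weakly. Hence $e(s,\v)\le\liminf e(s_k,\v_k)$. As $\chi_k=1$ on $Q$, we deduce
\[
e(s,\v)+(M\v,\v)\le\theta_1/2.
\]
But \eqref{tr1} shows that the left-hand side is at least $\theta_1$ for $s>0$, and by continuity for $s=0$. This contradiction proves the claim.

Let $\chi=\chi_k$ satisfy \eqref{Vcoercive}. If $\|\A\w\|_2\le K$, then \eqref{ap2}, \eqref{lower} and \eqref{Vcoercive} give, with constants depending on $K$,
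\[
\|\A\w\|_2^2\le C\big(\|g_{\u}(\w)\|_2^2+\|\w\|_\V^2\big)\le C'\big(E_{\u}(\w)+(\chi^2M\w,\w)\big).\qedhere
\]
\end{proof}

\subsection{Producing the potential by a steady oscillation}

\begin{lemma}\label{lem-ripple}
Let $\u\in\mathcal{V}$, $\chi\in\mathrm{C}_0^\infty(\Dom)$ and $M\in\mathcal{K}$. There exist $\r_n\in\mathcal{V}$, $n\ge1$, with $\|\r_n\|_\infty\to0$, which have the following properties.
\begin{enumerate}
\item[(a)] For every $K>0$ there is $C_K$ such that, for all $n$, all $\z\in\V$ and all $\w\in\DA$ with $\|\A\w\|_2\le K$,
\[
\big|E_{\u+\r_n}(\w,\z)-E_{\u}(\w,\z)-(\chi^2M\w,\w)\big|\le\frac{C_K}n\big(\|\A\w\|_2^2+\|\z\|_\V^2\big).
\]
\item[(b)] There are $c_1,C_1>0$ such that $E_{\u+\r_n}(\w)\ge c_1\|\A\w\|_2-C_1$ for all $n$ and all $\w\in\DA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $M$ as in \eqref{cone}, put $a_i=(2A_i/(\mu\beta))^{1/2}$, and define
\[
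\r=\r_n=\frac1{n^2}\curl\Big[\chi\big(a_1\cos(nx_3)\e_2+a_2\cos(nx_2)\e_1\big)\Big],\qquad\bom=a_1\sin(nx_3)\e_1+a_2\sin(nx_2)\e_3.
\]
Then, uniformly in $\Dom$,
\begin{equation}\label{ripple}
\r=n^{-1}\chi\bom+O(n^{-2}),\qquad\nabla\r=n^{-1}\chi\nabla\bom+O(n^{-1}),\qquad-\Delta\r=n\chi\bom+O(1).
\end{equation}
In particular, $|\r|\le C/n$ and $|\nabla\r|\le C$. In Steps 1--4, we assume $\|\A\w\|_2\le K$, constants may depend on $K$, and $\simeq$ denotes equality up to an error of the size allowed in (a). All integrations by parts are free of boundary terms, because $\r$ and $\chi$ have compact support. The product properties of $\mathrm{H}^2(\Dom)$ give
\begin{equation}\label{products}
\|G_{\u}(\w)\|_{\H^1}\le C\|\A\w\|_2,\qquad\|R_{\u}(\w)\|_{\H^1}+\|R_{\u}(\w)-(\w\cdot\nabla)\w\|_{\H^2}\le C\|\A\w\|_2^2.
\end{equation}

\textit{Step 1: The square.}
Let
\[
\h=\curl(\r\times\w)=(\w\cdot\nabla)\r-(\r\cdot\nabla)\w\in\H.
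\]
Apart from $(\w\cdot\nabla)\r$, each term of $G_{\u+\r}(\w)-G_{\u}(\w)$ contains an undifferentiated factor $\r$. Hence
\[
\|g_{\u+\r}(\w)-g_{\u}(\w)-\h\|_2\le Cn^{-1}\|\A\w\|_2.
\]
By \eqref{products}, $(\z+G_{\u}(\w),\h)=(\curl(\z+G_{\u}(\w)),\r\times\w)\simeq0$. Therefore
\begin{equation}\label{square}
\tfrac12\|\z+g_{\u+\r}(\w)\|_2^2\simeq\tfrac12\|\z+g_{\u}(\w)\|_2^2+\tfrac12\|(\w\cdot\nabla)\r\|_2^2-\mu\big(\Delta\w,(\w\cdot\nabla)\r\big).
\end{equation}

\textit{Step 2: The remainder.}
Since $G_{\u}(\r)=\curl(\r\times\u)+O(n^{-1})$, we have
\[
\|\N(\u+\r)-\N(\u)+\mu\Delta\r-\curl(\r\times\u)\|_2\le C/n.
\]
Also $R_{\u+\r}(\w)=R_{\u}(\w)+\beta\q$, where $\q=|\w|^2\r+2(\r\cdot\w)\w$ satisfies $\|\q\|_2\le Cn^{-1}\|\A\w\|_2^2$. Moving the derivatives off $\r$ and using \eqref{products}, we find
\[
\big(\curl(\r\times\u),R_{\u}(\w)\big)\simeq0,\qquad\big(\Delta\r,R_{\u}(\w)-(\w\cdot\nabla)\w\big)\simeq0.
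\]
Therefore
\begin{equation}\label{remainder}
\big(\N(\u+\r),R_{\u+\r}(\w)\big)\simeq\big(\N(\u),R_{\u}(\w)\big)-\mu\big(\Delta\r,(\w\cdot\nabla)\w\big)-\mu\beta(\Delta\r,\q).
\end{equation}

\textit{Step 3: A commutator identity.}
For smooth solenoidal $\w$,
\begin{align*}
\big(\Delta\r,(\w\cdot\nabla)\w\big)+\big(\Delta\w,(\w\cdot\nabla)\r\big)&=\big(\r,\Delta[(\w\cdot\nabla)\w]-(\w\cdot\nabla)\Delta\w\big)\\
&=\Big(\r,(\Delta\w\cdot\nabla)\w+2\sum_{i=1}^3(\partial_i\w\cdot\nabla)\partial_i\w\Big).
\end{align*}
By mollification near the support of $\r$, the first and last expressions agree for all $\w\in\DA$. The last one is bounded by $Cn^{-1}\|\A\w\|_2^2$. Adding \eqref{square} and \eqref{remainder}, we obtain
\[
E_{\u+\r}(\w,\z)-E_{\u}(\w,\z)\simeq\tfrac12\|(\w\cdot\nabla)\r\|_2^2-\mu\beta(\Delta\r,\q).
\]

\textit{Step 4: Averaging.}
By \eqref{ripple}, the right-hand side equals, up to an allowed error,
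\[
\int_\Dom\chi^2\Big[\frac{a_1^2}2\cos^2(nx_3)w_3^2+\frac{a_2^2}2\cos^2(nx_2)w_2^2+\mu\beta\big(|\bom|^2|\w|^2+2(\bom\cdot\w)^2\big)\Big]\d x.
\]
One integration by parts shows that replacing each trigonometric coefficient by its mean changes this integral by at most $Cn^{-1}\|\w\|_\V^2$. Since $a_i^2/4=\gamma A_i$ and $\mu\beta a_i^2/2=A_i$, the result is
\[
\int_\Dom\chi^2\Big[A_1\big(|\w|^2+2w_1^2+\gamma w_3^2\big)+A_2\big(|\w|^2+2w_3^2+\gamma w_2^2\big)\Big]\d x=(\chi^2M\w,\w).
\]
This proves (a).

\textit{Step 5: Proof of (b).}
The fields $\u+\r_n$ are bounded in $\mathrm{W}^{1,\infty}$, so Lemma \ref{lem-apriori} applies uniformly in $n$. The fields $\N(\u+\r_n)+\mu\Delta\r_n$ are Helmholtz projections of uniformly bounded fields, so they are bounded in $\L^4(\Dom)$. With $g=\|g_{\u+\r}(\w)\|_2$, \eqref{ap3} gives
\[
\big|\big(\N(\u+\r),R_{\u+\r}(\w)\big)\big|\le C\|R_{\u+\r}(\w)\|_{4/3}+\mu\|\nabla\r\|_\infty\|\nabla R_{\u+\r}(\w)\|_1\le C(1+g)^{4/3}.
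\]
Thus $E_{\u+\r}(\w)\ge\frac14g^2-C$, and (b) follows from \eqref{ap2}.
\end{proof}

\section{Choice of the target and oscillation of optimal pairs}\label{sec6}

\subsection{Proof of Theorem \ref{thm1}}

\textit{Step 1: A flow with positive steady excess.}
Take $\u,M,\bphi$ from Proposition \ref{prop-transplant}, then $\chi$ from Lemma \ref{lem-confine}, and then $\r_n,c_1,C_1$ from Lemma \ref{lem-ripple}. Fix
\[
K\ge\max\Big\{2C_1/c_1,\ \max_t\|\A\bphi(t)\|_2\Big\},
\]
and put $\widehat\u=\u+\r_n$ with $n$ large. For $\|\A\w\|_2\ge K$, Lemma \ref{lem-ripple}(b) gives $E_{\widehat\u}(\w)\ge\frac{c_1}2\|\A\w\|_2$. For $\|\A\w\|_2\le K$, Lemmas \ref{lem-confine} and \ref{lem-ripple}(a) give $E_{\widehat\u}(\w)\ge\frac{\theta_K}2\|\A\w\|_2^2$. Hence, for some $\theta_2>0$,
\begin{equation}\label{global}
E_{\widehat\u}(\w)\ge\theta_2\min\big\{\|\A\w\|_2,\|\A\w\|_2^2\big\}\qquad\text{for all }\w\in\DA.
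\end{equation}
Recall that $\chi=1$ on the support of $\bphi$. By \eqref{tr2} and Lemma \ref{lem-ripple}(a), we can fix $n$ so large that, in addition,
\[
\|\widehat\u-\u_*\|_2<\varepsilon,\qquad\Av E_{\widehat\u}(s\bphi,s\bphi')\le-\frac{2s^2}{\lambda\varepsilon}\quad\text{for }0<s\le1.
\]

\textit{Step 2: The target.}
The form $J''$ does not depend on the target. By \eqref{expansion} and \eqref{global}, it satisfies $J''(\widehat\u)[\w,\w]\ge2\lambda\theta_2\|\A\w\|_2^2$. Moreover, $s^{-2}\Av E_{\v}(s\bphi,s\bphi')$ is a polynomial in $s$ whose coefficients depend continuously on $\v\in\DA$. So there is $\varrho\in(0,1)$ such that every $\v$ in the closed ball $\mathbb{B}=\{\v:\|\A(\v-\widehat\u)\|_2\le\varrho\}$ satisfies
\begin{equation}\label{ball}
J''(\v)[\w,\w]\ge\lambda\theta_2\|\A\w\|_2^2,\qquad\|\v-\u_*\|_2<\varepsilon,\qquad\Av E_{\v}(s\bphi,s\bphi')\le-\frac{s^2}{\lambda\varepsilon}
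\end{equation}
for all $\w\in\DA$ and $0<s\le1$. We have
\[
J'(\widehat\u)\w=(\widehat\u,\w)+\lambda\big(\N(\widehat\u),\N'(\widehat\u)\w\big)-(\m_d,\w).
\]
The first two terms define an element of $\DA'$. The space $\mathcal{V}$ is dense in $\DA'$, because $\DA$ is reflexive and no nonzero element of it is orthogonal to $\mathcal{V}$. We may therefore choose $\m_d\in\mathcal{V}$ such that
\[
|J'(\widehat\u)\w|\le\tfrac12\lambda\theta_2\varrho\|\A\w\|_2\qquad\text{for all }\w\in\DA.
\]

\textit{Step 3: Conclusion.}
If $\|\A\w\|_2\ge\varrho$, then \eqref{expansion} and \eqref{global} give
\[
J(\widehat\u+\w)-J(\widehat\u)\ge\tfrac12\lambda\theta_2\varrho\|\A\w\|_2>0.
\]
On $\mathbb{B}$, the function $J$ is continuous and strongly convex, so it has a unique minimizer $\m_s$ there. The last inequality shows that $\m_s$ lies in the interior of $\mathbb{B}$ and is the unique global minimizer of $J$. Together with \eqref{ball}, this proves (i).

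We now apply \eqref{expansion} at $\m_s$, with $\w=s\bphi$ and $\z=s\bphi'$. Since $J'(\m_s)=0$ and $\Av\bphi'=\boldsymbol{0}$, the mean cost of $\m_s+s\bphi$ equals
\[
j_s+\lambda\Av E_{\m_s}(s\bphi,s\bphi')\le j_s-s^2/\varepsilon.
\]
This proves (ii), and shows that $\mathcal{T}\ne\emptyset$. Finally, by the triangle inequality, $\sqrt{j_s}$ and $\sqrt{j_p}$ are infima of $2^{-1/2}$-Lipschitz functions of $\m_d\in\L^2(\Dom)$. They are therefore continuous, and $\mathcal{T}$ is open. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{sub-thm2}
Since $\m_d\in\mathcal{T}$, there is a periodic flow $\m_p$ with mean cost $j_s-3\nu$ for some $\nu>0$. Put $\f_p=\m_p'+\N(\m_p)$. We call a pair $(\m,\f)$, consisting of a weak solution and its force, \emph{cheap} on an interval $I$ if
\[
\frac1{|I|}\int_I\ell(\m,\f)\d t\le j_s-\nu.
\]

\textit{Step 1: The force of a cheap pair oscillates.}
Let $\tau>1$ and let $(\m,\f)$ be cheap on $I=(0,\tau)$. In this step, constants are independent of $\tau$ and of the pair. Let $\b$ be the time average of $\f$ on $I$, and let $\u\in\DA$ solve $\N(\u)=\P\b$. Then $\alpha\|\u\|_2\le\|\b\|_2\le(2j_s/\lambda)^{1/2}$, and hence $\int_I\|\m-\u\|_2^2\d t\le C\tau$. So there is $t_0\in(0,\sqrt\tau)$ with $\|\m(t_0)-\u\|_2^2\le C\sqrt\tau$. Integrating \eqref{contraction}, we get
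\[
\int_{t_0}^\tau\big(\|\m-\u\|_2^2+\|\f-\b\|_2^2\big)\d t\le C\big(\sqrt\tau+\tau\osc_I\f\big).
\]
By \eqref{steadypair}, $\ell(\u,\b)\ge j_s$. The triangle inequality on $(t_0,\tau)$ now yields
\[
\sqrt{(1-\tau^{-1/2})j_s}\le\sqrt{j_s-\nu}+C\big(\tau^{-1/2}+\osc_I\f\big)^{1/2}.
\]
We fix $\tau$ sufficiently large. Then there is $\delta_1>0$ such that $\osc_I\f\ge\delta_1$ for every cheap pair on $I$.

\textit{Step 2: The state of a cheap pair oscillates.}
Suppose that $(\m_k,\f_k)$ are cheap on $I=(0,\tau)$ and $\osc_I\m_k\to0$. Both sequences are bounded in $\mathrm{L}^2(I;\L^2(\Dom))$. Given $s\in I$, we start the energy equality at a time in $(0,s)$ at which $\|\m_k\|_2^2\le C/s$. This bounds $\m_k$ in $\mathrm{L}^2(s,\tau;\V)\cap\mathrm{L}^4(s,\tau;\L^4(\Dom))$.

In particular, the averages of $\m_k$ over $(\tau/2,\tau)$ are bounded in $\V$. Along a subsequence, they converge in $\H$ to some $\u\in\V$, and $\f_k\rightharpoonup\f$ in $\mathrm{L}^2(I;\L^2(\Dom))$. Since $\osc_I\m_k\to0$, we have $\m_k\to\u$ in $\mathrm{L}^2(I;\H)$. By interpolation, the convergence also holds in $\mathrm{L}^3(s,\tau;\L^3(\Dom))$ for each $s\in I$. We can thus pass to the limit in the equation, tested with smooth solenoidal fields compactly supported in $\Dom\times I$. This gives $\N(\u)=\P\f(t)$ for almost every $t\in I$. By \eqref{steadypair} and weak lower semicontinuity,
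\[
j_s\le\frac1\tau\int_I\ell(\u,\f(t))\d t\le j_s-\nu,
\]
a contradiction. Hence there is $\delta_2>0$ such that $\osc_I\m\ge\delta_2$ for every cheap pair on $I$. By translation in time, Steps 1 and 2 apply to every interval of length $\tau$.

\textit{Step 3: Counting cheap intervals.}
By \eqref{contraction}, the solution with initial value $\m_0$ and force $\f_p$ converges exponentially to $\m_p$ in $\H$. Hence $\J_T(\f_p)/T\to j_s-3\nu$ as $T\to\infty$. Put $n=\lfloor T/\tau\rfloor$. There is $T_0\ge\tau$, independent of $\mathcal{F}_{ad}$, such that for $T\ge T_0$ and $\f_p|_{(0,T)}\in\mathcal{F}_{ad}$,
\[
\J_T(\widetilde\f)\le\J_T(\f_p)\le n\tau(j_s-2\nu)\le T(j_s-2\nu).
\]
Let $n'$ be the number of intervals $((k-1)\tau,k\tau)$, $1\le k\le n$, on which $(\widetilde\m,\widetilde\f)$ is cheap. Since $\ell\ge0$, we have $(n-n')(j_s-\nu)\le n(j_s-2\nu)$. Therefore
\[
n'\ge\frac{n\nu}{j_s}\ge\frac\nu{2j_s}\,\frac T\tau.
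\]
Steps 1 and 2 apply on each of these intervals. The theorem follows with $\delta=\min\{\nu,\delta_1,\delta_2,\nu/(2j_s)\}$. \qed

\end{document}
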